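# Thresholding the correlogram in groups: a sup-norm oracle inequality for nonlinear time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Paparoditis and Politis (2012) proved that term-by-term thresholding of the correlogram estimates the spectral density uniformly at rate $(\log n/n)^{\alpha/(2\alpha+2)}$, where $\alpha$ measures the decay of physical dependence. They conjectured that the true rate is minimax. We disprove this, and propose an estimator that thresholds groups of lags taken from a possibly exponentially large catalogue. With a large enough threshold constant, it satisfies a sup-norm oracle inequality under their hypotheses, and under only four moments when $\alpha>1/2$.

A single version attains $(\log n/n)^{\alpha/(2\alpha+1)}$ without knowledge of $\alpha$. It also attains the minimax rate $(qs\log n/n)^{1/2}$ when the autocovariances occupy $s$ lags up to $n/2$ that form $q$ unknown arithmetic progressions, with $qs\le n^{1-\varepsilon}$. More generally, take any solid, suitably bounded class of autocovariances on these lags whose Gaussian minimax error is at most $(\log n)^{-5}$. A suitable catalogue attains that error within a factor $(\log n)^{3/2}$, apart from an additive term of order $(\log n/n)^{1/2}$.

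**Key words:** Group thresholding, Median of means, Minimax rates, Physical dependence, Seasonality, Sparsity.

## 1 Introduction

A nonparametric spectral estimator must decide which autocovariances are worth estimating. Lag-window estimators decide by position and keep the short lags. Their uniform error is well understood, often through the closely related operator norm of the autocovariance matrix. Xiao and Wu (2012) obtained the rate $(\log n/n)^{\alpha/(2\alpha+1)}$ for nonlinear series with more than four moments, using a bandwidth that depends on the decay exponent $\alpha$. Cai, Ren and Zhou (2013) showed that this rate is minimax for Gaussian data. Huang, Ing and Tsay (2026) recently attained it with a data-driven bandwidth, assuming exponential concentration of all quadratic forms in the data.

Thresholding decides by size instead, and can profit from gaps in the autocovariance sequence. It was analyzed for matrices by Xiao and Wu (2012), and for spectral densities by Paparoditis and Politis (2012), henceforth PP. Sparse Toeplitz models with independent replications are treated by Kabanava and Rauhut (2017) and Bettache, Butucea and Sorba (2021).

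Neither rule suits autocovariances that are remote, individually insignificant and jointly important. Such autocovariances occur at the multiples of a long seasonal period, or in the cluster of lags produced by a diffuse echo.

This paper introduces an estimator that decides by groups. Our main result, Theorem 2.1, holds under hypotheses weaker than those of PP. It bounds the uniform error by the cost of the best description of the autocovariances in terms of a catalogue of lag sets. Using no group gives the bound of PP, and using one initial interval gives the minimax rate adaptively. Other groups can improve on both by a power of $n$. We also show that the bound is optimal for unions of progressions. With a suitable catalogue, it is nearly optimal for every solid class whose Gaussian minimax error is at most $(\log n)^{-5}$. The main difficulty is to control exponentially many quadratic statistics, involving lags as long as half the sample, with few moments and polynomially decaying dependence.

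Several ingredients are borrowed. Pooling coefficients is the idea of block thresholding (Cai, 1999), and choosing the simplest point of a confidence region is that of the Dantzig selector (Candès and Tao, 2007). Medians of block means go back to Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for mixing data, and Bartl and Mendelson (2025) for robust estimation combined with chaining. Our coupling and $m$-dependence arguments follow Wu (2005) and Xiao and Wu (2012). The lower bounds use the second moment method, as in Cai and Low (2004) and Addario-Berry et al. (2010).

Section 2.1 reviews the result of PP and settles their conjecture. Section 2.2 presents the estimator, and Section 2.3 its optimality. Section 3 discusses implementation. All proofs are in the Appendix.

## 2 Spectral density estimation

We observe $X_1,\dots,X_n$ from a strictly stationary real series with unknown mean $\mu$ and summable autocovariances $\gamma(k)$. The target is $f(w)=(2\pi)^{-1}\sum_k\gamma(k)e^{ikw}$, and $\|\cdot\|_\infty$ is the supremum over $w$.

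For a causal series $X_t=\phi(\epsilon_t,\epsilon_{t-1},\dots)$ with i.i.d. innovations, let $X_t^*$ result from replacing $\epsilon_0$ by an independent copy. For $p\ge2$, put $\delta_p(t)=\|X_t-X_t^*\|_p$ and

$$\Theta_p(m)=\sum_{i\ge m}\delta_p(i),\qquad \Psi_p(m)^2=\sum_{i\ge m}\delta_p(i)^2,\qquad \Delta_p(m)=\sum_{i\ge0}\min\{\sqrt{p-1}\,\Psi_p(m),\delta_p(i)\}.$$

### 2.1 Term-by-term thresholding: a brief review

PP assume that, for some $p>4$ and $\alpha\ge\alpha'>0$,

$$E|X_t|^p<\infty,\quad \Theta_p(m)=O(m^{-\alpha}),\quad \Delta_p(m)=O(m^{-\alpha'}),\quad\text{with }\alpha>\tfrac12\text{ or }\alpha'p>2. \tag{1}$$

Their estimator $\tilde f$ is the Fourier series of the sample autocovariances $\hat\gamma(k)$ whose modulus is at least $\zeta c_p'\sqrt{\log n/n}$. Here $\zeta>1$, and $c_p'$ is the constant in Lemma 6 of Xiao and Wu (2012). That lemma states that, under (1) and with the mean known,

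$$P\Big\{\max_{1\le k<n}|\hat\gamma(k)-E\hat\gamma(k)|\le c_p'\sqrt{\log n/n}\Big\}\to1. \tag{2}$$

Theorem 2.1 of PP gives $\|\tilde f-f\|_\infty=O_P((\log n/n)^{\alpha/(2\alpha+2)})$. Their Remark 2.2 conjectures that a better proof would yield the minimax rate. This is not so.

**Proposition 2.1.** *Let $\alpha>0$ and $X_t=\sum_{i\ge0}(i+1)^{-1-\alpha}\epsilon_{t-i}$, with standard normal innovations. Then (1) holds for large $p$, and for some $c>0$,*

$$P\{\|\tilde f-f\|_\infty\ge c(\log n/n)^{\alpha/(2\alpha+2)}\}\to1.$$

*The same is true of the hybrid estimator with the bandwidth in Theorem 2.2 of PP.*

### 2.2 Nonlinear spectral estimation: thresholding in groups

**Assumption D.** For constants $\sigma,B<\infty$, one of the following holds.

(a) The series is causal, $\Theta_4(0)\le\sigma$, and $\Theta_2(m)\le B(m+1)^{-\beta}$ for all $m\ge0$, where $\beta>1/2$.

(b) The series is causal, $\Theta_4(0)\le\sigma$, and $\Delta_p(m)\le B(m+1)^{-\beta}$ for all $m\ge0$, where $p\ge4$ and $\beta>2/p$.

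(c) The series is Gaussian and $\sum_{k\in\mathbb Z}|\gamma(k)|\le\sigma^2$.

The two alternatives in (1) imply (a) and (b) respectively.

Put $N=\lfloor n/2\rfloor$, $J=\lfloor\log_4n\rfloor$ and $T_n=\kappa\sqrt{\log n/n}$. A *catalogue* consists of families $\mathcal S_0,\dots,\mathcal S_J$ of subsets of $\{1,\dots,N\}$, each containing the empty set, such that

$$|\mathcal S_j|\le n^{4\cdot2^j},\qquad |S|\le s_j:=\frac{n}{2^j\log^6n}\quad\text{for }S\in\mathcal S_j. \tag{3}$$

In the *standard catalogue*, $\mathcal S_j$ comprises all unions of at most $2^j$ arithmetic progressions that obey the size bound. It has at most $n^{3\cdot 2^j}$ members.

The *cost* of a sequence $g$ is

$$R(g)=\min_{S_j\in\mathcal S_j}\Big\{T_n\sum_{j=0}^J\sqrt{2^j|S_j|}+\sum_{1\le k\le N,\ k\notin\bigcup_jS_j}\min(|g(k)|,T_n)\Big\}. \tag{4}$$

We next construct a confidence region. At level $j$, use $K_j=\lceil100\cdot2^j\log n\rceil$ time blocks of length $L_j=\lfloor N/K_j\rfloor$, namely $I_b=\{N+(b-1)L_j+1,\dots,N+bL_j\}$. For $0\le k\le N$ and $S\subset\{0,\dots,N\}$, define

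$$\hat\gamma_{j,b}(k)=\frac1{L_j}\sum_{t\in I_b}(X_t-\bar X)(X_{t-k}-\bar X),\qquad \hat F_j(S,w)=\operatorname*{median}_{1\le b\le K_j}\ \sum_{k\in S}\hat\gamma_{j,b}(k)\cos kw .$$

The lag $k$ may far exceed the block length.

Let $\mathcal T_j$ consist of the sets $S\setminus\bigcup_{i\le j}(S_i'\cup S_i'')$ with $S\in\mathcal S_j$ and $S_i',S_i''\in\mathcal S_i$. Add the singletons $\{0\},\dots,\{N\}$ to $\mathcal T_0$. Then $|\mathcal T_j|\le n^{20\cdot2^j}$. Let $\Omega=\{\pi l/(2n):0\le l\le2n\}$, and let $\mathcal G$ be the compact set of vectors $(g(0),\dots,g(N))$ satisfying

$$\Big|\sum_{k\in S}g(k)\cos kw-\hat F_j(S,w)\Big|\le T_n\sqrt{2^j|S|}\qquad(0\le j\le J,\ S\in\mathcal T_j,\ w\in\Omega). \tag{5}$$

Let $\hat g$ minimize $R$ over $\mathcal G$, with $\hat g=0$ if $\mathcal G$ is empty. The *group-thresholded estimator* is

$$\hat f(w)=\frac1{2\pi}\Big\{\hat g(0)+2\sum_{k=1}^N\hat g(k)\cos kw\Big\}.$$

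**Theorem 2.1.** *There is an absolute constant $C_0$ such that, if Assumption D holds and $\kappa\ge C_0\sigma^2$, then with probability tending to one*

$$\pi\|\hat f-f\|_\infty\le T_n+8R(\gamma)+\sum_{k>N}|\gamma(k)|. \tag{6}$$

*The convergence is uniform over catalogues, over such $\kappa$, and over series satisfying Assumption D with given constants.*

**Corollary 2.1.** *Assume D, fix $\kappa\ge C_0\sigma^2$, and use the standard catalogue. Then*

$$\|\hat f-f\|_\infty=O_P\Big(T_n+\sum_{k=1}^N\min(|\gamma(k)|,T_n)+\sum_{k>N}|\gamma(k)|\Big).$$

*If $\sum_{k\ge m}|\gamma(k)|=O(m^{-\alpha})$ for some $\alpha>0$, then also*

$$\|\hat f-f\|_\infty=O_P\big((\log n/n)^{\alpha/(2\alpha+1)}\big).$$

*In particular, both bounds hold under (1).*

**Remark 2.1.** Inequality (6) can be polynomially stronger than both bounds of the corollary. Let $\alpha\ge1/2$ and $0<b<1$. Consider a Gaussian series with $\gamma(k)=2^{-i(\alpha+b)}$ for $2^i\le k<2^i+2^{bi}$, $i\ge0$. Let $\gamma$ vanish at the other positive lags, and take $\gamma(0)$ large enough. The two bounds of the corollary are powers of $\log n/n$ with exponents $\alpha/(2\alpha+2b)$ and $\alpha/(2\alpha+1)$.

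Now choose $2^I\asymp(n/\log n)^{1/(2\alpha+b)}$, and let $S_j$ collect the clusters with $2^j\le I-i+1<2^{j+1}$. Then $|S_j|=O(2^{b(I-2^j)})$, so the right side of (6) is $O(T_n2^{bI/2}+2^{-\alpha I})$. The exponent becomes $\alpha/(2\alpha+b)$. For $\alpha=1$ and $b=1/2$ this is $2/5$, against $1/3$ for both the thresholding and the lag-window bounds.

### 2.3 Nonlinear spectral estimation: minimax optimality

By a *class* we mean a nonempty subset $\mathcal C$ of $\{\theta\in\mathbb R^N:\sum_k|\theta_k|\le1/4\}$. It may depend on $n$. Let $P_\theta$ be the law of a centered Gaussian sample with $\gamma(0)=1$, $\gamma(k)=\theta_k$ for $1\le k\le N$, and $\gamma(k)=0$ for $k>N$. Define

$$r_n(\mathcal C)=\inf\Big\{r:\ \text{some statistic }Y\text{ has }\inf_{\theta\in\mathcal C}P_\theta(|Y-f(0)|\le r)\ge4/5\Big\}.$$

This benchmark concerns Gaussian data and one frequency only, so it is also a lower bound for uniform estimation.

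Let $\mathcal C(q,s)$ be the class of $\theta$ supported in a union of at most $q$ arithmetic progressions with at most $s$ elements in all.

**Theorem 2.2.** *Fix $0<\varepsilon<1$, and let $1\le q\le s$ with $qs\le n^{1-\varepsilon}$. For large $n$,*

$$r_n(\mathcal C(q,s))\ge\tfrac1{20}\sqrt{\varepsilon qs\log n/n}.$$

*Conversely, assume the conditions of Theorem 2.1, with $(\gamma(1),\dots,\gamma(N))\in\mathcal C(q,s)$ and $\gamma(k)=0$ for $k>N$. Then the standard catalogue gives $\|\hat f-f\|_\infty\le4\kappa\sqrt{qs\log n/n}$ with probability tending to one.*

Thus one estimator is rate optimal for all these $q$ and $s$. The worst-case term-by-term bound on this class is $s\sqrt{\log n/n}$, as long as that quantity is small.

Call a class *solid* if $\theta\in\mathcal C$ and $|\theta_k'|\le|\theta_k|$ for all $k$ imply $\theta'\in\mathcal C$. Decay conditions, sparsity conditions and constraints confining the support all define solid classes. So do their unions and intersections.

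**Theorem 2.3.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, and take any collection of at most $n$ solid classes, each with $r_n(\mathcal C)\le(\log n)^{-5}$. Then there is one catalogue, containing the standard one, such that for each class in the collection*

$$\sup_{\theta\in\mathcal C}R(\theta)\le C(1+\kappa)(\log n)^{3/2}\,r_n(\mathcal C).$$

*Hence, under the conditions of Theorem 2.1, if $(\gamma(1),\dots,\gamma(N))\in\mathcal C$ then with probability tending to one*

$$\|\hat f-f\|_\infty\le 3C(1+\kappa)(\log n)^{3/2}r_n(\mathcal C)+T_n+\sum_{k>N}|\gamma(k)|.$$

**Remark 2.2.** The benchmark is Gaussian, but the conclusion covers nonlinear series with four moments. The exponent $3/2$ in the bound on $R$ cannot go below $1/2$: if only the first lag is free, then $r_n=O(n^{-1/2})$ while $\sup R=T_n$. We do not know the best exponent.

## 3 Practical issues

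### 3.1 Positivity

As in PP, replacing $\hat f$ by its positive part cannot increase the error. The Toeplitz matrix generated by that positive part is nonnegative definite. It estimates the autocovariance matrix with operator norm error at most $2\pi\|\hat f-f\|_\infty$.

### 3.2 Choosing the threshold

Like the threshold of PP, ours requires an upper bound on the strength of dependence. It does not involve $p$, $\beta$ or $\alpha$. Since Theorem 2.1 is uniform in $\kappa$, one may instead let $\kappa$ diverge arbitrarily slowly, at the cost of that factor in the rate.

### 3.3 Computation

Let $g\in\mathcal G$. If $|\hat F_0(\{k\},0)|>2T_n$, then $\min(|g(k)|,T_n)=T_n$. Otherwise $|g(k)|\le3T_n$, and replacing the minimum by $|g(k)|$ increases it by a factor of at most 3. With this replacement, each choice of $S_0,\dots,S_J$ gives a linear program, and the proof of (6) goes through with 16 in place of 8.

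The computation is therefore polynomial if only a fixed number of the lowest levels is used. This suffices for Corollary 2.1, and for Theorem 2.2 with bounded $q$. We claim no efficient algorithm for general catalogues. Our constants and the size bound in (3) serve the asymptotic analysis, and we have not studied finite-sample performance.

## 4 Appendix: Technical proofs

**Proof of Proposition 2.1.** Here $\gamma(k)\asymp(k+1)^{-1-\alpha}$, and $\Psi_p(m)\le\Theta_p(m)=O(m^{-\alpha})$ for every $p$. Splitting the sum defining $\Delta_p(m)$ at $m^{\alpha/(1+\alpha)}$ gives $\alpha'=\alpha^2/(1+\alpha)$. So (1) holds for large $p$.

Mean correction changes $\hat\gamma(k)$ by $O_P(1/n)$, uniformly in $k$. By (2), with probability tending to one, $\tilde f$ has degree at most $M$, for some nonrandom $M\asymp(n/\log n)^{1/(2\alpha+2)}$. The hybrid estimator has such a degree by construction.

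Integrate $f-\tilde f$ against $e^{-2iMw}\sum_{|h|<M}(1-|h|/M)e^{ihw}$. The modulus of this function is the Fejér kernel, whose integral is $2\pi$. Therefore

$$2\pi\|\tilde f-f\|_\infty\ge\sum_{|h|<M}(1-|h|/M)\gamma(2M+h)\ge cM^{-\alpha}.\qquad\square$$

### 4.1 Martingale tools

From now on, $C$ denotes absolute constants and $n$ is large. We write $|\cdot|_1$ and $|\cdot|_2$ for sequence norms, and $|\cdot|_F$ and $|\cdot|_{op}$ for matrix norms. Finite vectors are extended by zero. Put $|v|_*=\sup_w|\sum_tv_te^{itw}|$. By Parseval's identity, $|v|_2\le|v|_*$ and $|u*v|_2\le|u|_2|v|_*$.

At a fixed level we write $K,L,s$ for $K_j,L_j,s_j$. Uniformly in $j$,

$$n/3\le KL\le n,\qquad L\ge\frac{\sqrt n}{C\log n},\qquad Ks\le\frac{Cn}{\log^5n},\qquad 1\le s\le L. \tag{7}$$

Let $E_r$ be expectation given $\mathcal F_r=\sigma(\epsilon_t:t\le r)$, and let $P_r=E_r-E_{r-1}$. If $Z^*$ is $Z$ with $\epsilon_r$ resampled, then $P_rZ=E_r(Z-Z^*)$.

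A centered causal series satisfies $V_t=\sum_{l\ge0}P_{t-l}V_t$. For each $l$, the summands are martingale differences in $t$ with $L^p$ norm at most $\delta_p^V(l)$. The martingale inequality $\|\sum\xi_t\|_p^2\le(p-1)\sum\|\xi_t\|_p^2$ for $p\ge2$ (Rio, 2009) gives

$$\Big\|\sum_ta_tV_t\Big\|_p\le\sqrt{p-1}\,|a|_2\,\Theta_p^V(0). \tag{8}$$

Also $\Theta_2(m)\le\Theta_p(m)\le\Delta_p(m)$. Hence $\Theta_2(m)\le B(m+1)^{-\beta}$ under both (a) and (b).

For finitely many martingale difference sequences $\xi^a$, $a\in\mathcal A$,

$$E\max_a\Big|\sum_r\xi_r^a\Big|\le\Big\{2\log(2|\mathcal A|)\,E\max_a\sum_r\big((\xi_r^a)^2+E_{r-1}(\xi_r^a)^2\big)\Big\}^{1/2}. \tag{9}$$

This standard bound holds for any filtration. Indeed, $e^{x-x^2/2}\le1+x+x^2/2$ implies that $\exp\{\pm\lambda\sum\xi_r-\frac{\lambda^2}2\sum(\xi_r^2+E_{r-1}\xi_r^2)\}$ has mean at most one. Sum over $a$ and the sign, apply Jensen's inequality, and optimize $\lambda$.

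Let $D=(D_1,\dots,D_n)$ be martingale differences. Applying (9) on a grid of $O(n)$ frequencies, and using Bernstein's inequality for trigonometric polynomials, gives

$$E|D|_*\le C\sqrt{n\log n}\,\max_t\|D_t\|_2. \tag{10}$$

If $|D_t|\le h$, then $Ee^{\langle a,D\rangle}\le e^{h^2|a|_2^2/2}$ for all $a$. For any such vector, Hsu, Kakade and Zhang (2012) show that $P\{|AD|_2^2>h^2(2|A|_F^2+3x|A|_{op}^2)\}\le e^{-x}$. So, for a family of at most $e^K$ matrices,

$$E\max_A|AD|_2^2\le Ch^2\big(\max_A|A|_F^2+K\max_A|A|_{op}^2\big). \tag{11}$$

Finally, suppose $\|D_t\|_p\le d$. Truncating at $Hd$ and centering conditionally splits $D$ into two martingale difference sequences:

$$D=D'+D'',\qquad |D_t'|\le2Hd,\qquad E(D_t'')^2\le d^2H^{2-p}. \tag{12}$$

**Lemma 4.1.** *Assume D(a) or D(b), with $\mu=0$ and $\sigma=1$. For each $j$, take at most $e^{K_j}$ finitely supported vectors $u$ with $|u|_2\le1$ and $|u|_1^2\le s_j$. With probability tending to one, all of them satisfy $|u*X|_2\le2\sqrt n$, where $X=(X_1,\dots,X_n)$.*

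**Proof.** Fix $l$, and put $D_t=P_{t-l}X_t$ and $d=\delta_4(l)$. Apply (12) with $p=4$ and $H=(\log n)^{2/3}$. With $c_h=\sum_ku_ku_{k+h}$,

$$|u*D'|_2^2\le|D'|_2^2+2|M_u|,\qquad M_u=\sum_tD_t'\sum_{h\ge1}c_hD_{t-h}'.$$

Young's inequality gives $|c|_2^2\le s$ and $|c|_1\le s$. At one level, (9), (11) and (7) yield

$$E\max_u|M_u|\le CH^2d^2\sqrt{K(ns+Ks^2)}\le Cd^2n(\log n)^{-7/6}.$$

Summing over levels, $E\max_{j,u}|M_u|\le Cd^2n(\log n)^{-1/6}$. By (10), $E|D''|_*\le Cd\sqrt n(\log n)^{-1/6}$. Moreover,

$$\max_{j,u}|u*D|_2\le|D|_2+2|D''|_*+\big(2\max_{j,u}|M_u|\big)^{1/2}.$$

The last two terms, summed over $l$, therefore have expectation $o(\sqrt n)$.

It remains to treat $|D|_2$. Resampling $\epsilon_{t-i}$ changes $D_t$ by at most $2\delta_4(i)$ in $L^4$, and so changes $D_t^2$ by at most $4d\,\delta_4(i)$ in $L^2$. By (8), $|D|_2^2$ has standard deviation at most $4d\sqrt n$. Its mean is at most $nd^2$. Hence

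$$E(|D|_2-d\sqrt n)_+\le\min\{4,\sqrt n\,\delta_2(l)\}.$$

The sum over $l$ is at most $4\lceil n^{1/4}\rceil+\sqrt n\,\Theta_2(\lceil n^{1/4}\rceil)=o(\sqrt n)$. Since $\sum_l\delta_4(l)\le1$, Markov's inequality completes the proof. $\square$

**Lemma 4.2.** *Let $V,W$ be centered causal series in the same innovations, restricted to times $1,\dots,n$, and let $p\ge4$. Consider at most $e^K$ matrices $A$ whose rows and columns have $\ell_2$ norm at most 1 and $\ell_1$ norm at most $\sqrt L$. Then*

$$E\max_A|V^\top AW-EV^\top AW|\le CL^{2/p}K\sqrt L\;\Theta_p^V(0)\,\Theta_p^W(0).$$

**Proof.** Normalize $\Theta_p^V(0)=\Theta_p^W(0)=1$, and put $H=L^{1/p}$. We first show that, for each $i\ge0$,

$$E\max_A\sum_tE_{t-i}[(AW)_t^2]\le CnH^2. \tag{13}$$

The square root of the left side is a seminorm in $W$. So it suffices to treat one component $D_t=P_{t-l}W_t$, rescaled to have $\|D_t\|_p\le1$. Let $A'$ retain the entries $A_{tt'}$ with $t'-l\le t-i$. Conditional orthogonality gives

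$$\sum_tE_{t-i}[(AD)_t^2]\le|A'D|_2^2+\sum_{t'}\sup_rE_r[D_{t'}^2].$$

The last sum has mean at most $2n$, by Doob's inequality. We have $|A'|_F^2\le n$, and $|A'|_{op}\le\sqrt L$ by Schur's test. Thus (11) and (12) give

$$E\max_A|A'D|_2^2\le CH^2(n+KL)+CLnH^{2-p}\le CnH^2.$$

This proves (13).

Now $V^\top AW-EV^\top AW=\sum_rP_r(V^\top AW)$. With a star denoting resampling of $\epsilon_r$, we have $P_r(V^\top AW)=\sum_{i\ge0}(z_{r,i}+z_{r,i}')$, where

$$z_{r,i}=E_r[(V-V^*)_{r+i}(AW)_{r+i}],\qquad z_{r,i}'=E_r[(W-W^*)_{r+i}(A^\top V^*)_{r+i}].$$

Only terms with $1\le r+i\le n$ occur, so the double series converges absolutely in $L^1$. Since $E_{r-1}P_r=0$, we may center each term given $\mathcal F_{r-1}$.

Fix $i$ and put $d=\delta_p^V(i)$. Then $|z_{r,i}|\le a_ry_r$, where

$$a_r^2=E_r[(V-V^*)_{r+i}^2],\qquad y_r^2=E_r[(AW)_{r+i}^2],\qquad \|a_r\|_p\le d.$$

By (13), $E\max_A\sum_r(y_r^2+E_{r-1}y_r^2)\le CnH^2$. Split $z_{r,i}$ according to whether $a_r\le Hd$, and center the two parts separately.

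By (9), the sum over $r$ of the first parts has expected maximum modulus at most $CH^2d\sqrt{nK}$. By the Cauchy–Schwarz inequality, the corresponding quantity for the second parts is at most

$$C\Big(\sum_rEa_r^2\mathbf 1\{a_r>Hd\}\Big)^{1/2}\sqrt n\,H\le C\,\frac{nH^2d}{\sqrt L}.$$

Both bounds are at most $CH^2dK\sqrt L$. Now sum over $i$.

The terms $z'_{r,i}$ are handled in the same way, because $E_r[(A^\top V^*)_{r+i}^2]=E_{r-1}[(A^\top V)_{r+i}^2]$. $\square$

### 4.2 The oracle inequality

**Lemma 4.3.** *Under the conditions of Theorem 2.1, $P\{(\gamma(0),\dots,\gamma(N))\in\mathcal G\}\to1$, with the uniformity stated there.*

**Proof.** Take $\mu=0$ and $\sigma=1$. At level $j$, consider the vectors $u_k=|S|^{-1/2}\mathbf 1\{k\in S\}\cos kw$, for nonempty $S\in\mathcal T_j$ and $w\in\Omega$. There are at most $n^{22\cdot2^j}\le e^{K/4}$ of them, and each has $|u|_2\le1$ and $|u|_1^2\le s$. Put

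$$Q_b(V,W)=\sum_{t\in I_b}V_t(u*W)_t,\qquad Q_b^\circ=Q_b-EQ_b.$$

We have $EQ_b(X,X)=L\sum_ku_k\gamma(k)$ and $L^{-1}\le C2^j\log n/n$. It therefore suffices to prove that, with probability tending to one, for every $j$ and $u$ more than half of the blocks satisfy

$$|Q_b(X-\bar X,X-\bar X)-EQ_b(X,X)|\le C\sqrt L. \tag{14}$$

Call an array $e_b(u)$ *negligible* if, with probability tending to one, $\max_u\sum_b|e_b(u)|\le K\sqrt L/16$ at all levels. On that event, for each $u$, it exceeds $\sqrt L$ in modulus on at most $K/16$ blocks.

*Step 1: the mean.* The array $e_b=Q_b(X-\bar X,X-\bar X)-Q_b(X,X)$ satisfies

$$\sum_b|e_b|\le\sqrt s\,(2|\bar X|Z+n\bar X^2),\qquad Z=\max_{0\le k\le N}\sum_b\Big|\sum_{t\in I_b}X_{t-k}\Big|.$$

Cut $\{1,\dots,n\}$ into consecutive intervals of length $L$, the last possibly shorter. There are at most $CK$ of them, and $Z$ is at most a constant times the sum of their maximal absolute partial sums.

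A sum of $m$ consecutive $X_t$ has variance at most $m$. Hence $\|\bar X\|_2\le n^{-1/2}$, and the Rademacher–Menshov dyadic argument gives $\|Z\|_2\le CK\sqrt L\log n$. It follows that $E\max_u\sum_b|e_b|\le CK\sqrt L/\log^2n$. As there are $O(\log n)$ levels, this array is negligible.

*Step 2: the Gaussian case.* For $\eta\in\{-1,1\}^K$, set $A_{tt'}=\eta_bu_{t-t'}$ when $t\in I_b$, and let the other rows vanish. These matrices number at most $e^K$ and satisfy the hypotheses of Lemma 4.2. Also

$$\max_u\sum_b|Q_b^\circ(V,W)|=\max_A|V^\top AW-EV^\top AW|. \tag{15}$$

Under D(c), the covariance matrix of $X$ has norm at most one. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) then states that

$$P\{|X^\top AX-EX^\top AX|>C(\sqrt x\,|A|_F+x|A|_{op})\}\le2e^{-x}.$$

Take $x=2K$. Outside probability $2e^{-K}$, the quantity (15) with $V=W=X$ is at most $CK\sqrt L$. Then at most $K/8$ blocks have $|Q_b^\circ(X,X)|>8C\sqrt L$. Since $\sum_je^{-K_j}\to0$, this and Step 1 settle case (c). Assume (a) or (b) from now on.

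*Step 3: finite memory.* Let $Y_t=E(X_t\mid\epsilon_{t-L},\dots,\epsilon_t)$ and $W=X-Y$. Then $\delta_p^Y\le\delta_p$, and

$$W_t=\sum_{l>L}\{E(X_t\mid\epsilon_{t-l},\dots,\epsilon_t)-E(X_t\mid\epsilon_{t-l+1},\dots,\epsilon_t)\}.$$

The summands have $L^p$ norm at most $\delta_p(l)$. They are martingale differences in $l$, and also in reversed time $t$. Hence $\|W_t\|_2$ and $\|(u*W)_t\|_2$ are at most $\Theta_2(L)$. By (10) and Markov's inequality, with probability tending to one, at all levels,

$$|X|_*\le\sqrt n\log^2n,\qquad |W|_*\le\Theta_2(L)\sqrt n\log^2n\le\sqrt n. \tag{16}$$

We claim that the array

$$Q_b^\circ(X,X)-Q_b^\circ(Y,Y)=Q_b^\circ(W,X)+Q_b^\circ(Y,W)$$

is negligible.

Under (a), the Cauchy–Schwarz inequality bounds the sum of its moduli by $|W|_2|X|_*+|Y|_2|W|_*+2n\Theta_2(L)$. On the event (16), this is at most $CBnL^{-\beta}\log^4n$. By (7) and $\beta>1/2$, this is $o(K\sqrt L)$ uniformly in $j$.

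Under (b), we have $\|W_t\|_p\le\sqrt{p-1}\,\Psi_p(L)$ and $\delta_p^W(i)\le2\min\{\delta_p(i),\|W_t\|_p\}$. Thus $\Theta_p^W(0)\le2\Delta_p(L)$. By (15) and Lemma 4.2, the expected maximal sum of moduli is at most $CB^2L^{2/p-\beta}K\sqrt L$. Since $\sum_jL_j^{2/p-\beta}\to0$, the claim follows.

*Step 4: the main term.* Write $u=u'+u''$, where $u'$ carries the lags up to $2L$. Correspondingly, $Q_b(Y,Y)=Q_b'+Q_b''$. Put $\mathcal H_b=\mathcal F_{N+bL}$.

The form $Q_b'$ involves $Y_t$ on an interval $I$ of at most $3L$ times, and it is independent of $\mathcal H_{b-4}$. Coupling and (8) give $\|P_rQ_b'\|_2\le2\sqrt3\sum_{t\in I}\delta_4(t-r)$. Summing squares over $r$, we obtain $\operatorname{Var}Q_b'\le36L$.

In $Q_b''$, the coefficients $(u''*Y)_t$ are $\mathcal H_{b-2}$-measurable, while $(Y_t)_{t\in I_b}$ is independent of $\mathcal H_{b-2}$. So, given $\mathcal H_{b-2}$, the variable $Q_b''$ has mean zero and variance at most

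$$v_b=\sum_{t\in I_b}(u''*Y)_t^2.$$

Let $\mathcal E_b=\{|Q_b^\circ(Y,Y)|>C_1\sqrt L,\ v_b\le216L\}$, an event in $\mathcal H_b$. Chebyshev's inequality gives $P(\mathcal E_b\mid\mathcal H_{b-4})\le e^{-64}$ for an absolute constant $C_1$.

If at least $K/8$ of these events occur, then at least $K/32$ occur within one residue class modulo 4. By successive conditioning, this has probability at most $2^Ke^{-2K}\le e^{-K}$. The union over $u$ and $j$ has probability at most $\sum_je^{-3K_j/4}\to0$.

Finally, apply Lemma 4.1 to the vectors $u''$. Together with (16), it shows that with probability tending to one, for all $j$ and $u$,

$$\sum_bv_b\le(|u''*X|_2+|W|_*)^2\le9n\le27KL.$$

So at most $K/8$ blocks have $v_b>216L$. In total, (14) fails on at most $K/16+K/16+K/8+K/8<K/2$ blocks. All the probability bounds depend only on $n$ and the constants in Assumption D. $\square$

**Proof of Theorem 2.1.** Work on the event of Lemma 4.3, and put $h=\hat g-\gamma$. Then $R(\hat g)\le R(\gamma)$. Also $|h(k)|\le2T_n$ for $0\le k\le N$, by the singleton constraints.

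Let $(S_j)$ and $(\hat S_j)$ attain $R(\gamma)$ and $R(\hat g)$. List them as $S_0,\hat S_0,S_1,\hat S_1,\dots$, and remove from each set the union of its predecessors. This partitions their union $U$ into sets belonging to the respective families $\mathcal T_j$. Both $\gamma$ and $\hat g$ satisfy (5), so for $w\in\Omega$,

$$\Big|\sum_{k\in U}h(k)\cos kw\Big|\le2T_n\sum_j2^{j/2}\big(|S_j|^{1/2}+|\hat S_j|^{1/2}\big).$$

For the remaining lags,

$$|h(k)|\le\min\{2T_n,|\hat g(k)|+|\gamma(k)|\}\le2\min(|\hat g(k)|,T_n)+2\min(|\gamma(k)|,T_n).$$

Thus $|\sum_{k=1}^Nh(k)\cos kw|\le2R(\hat g)+2R(\gamma)\le4R(\gamma)$ on $\Omega$.

Every point of $[0,\pi]$ is within $\pi/(4n)$ of $\Omega$, and $N\pi/(4n)<1/2$. By Bernstein's inequality, the supremum over all $w$ is at most $8R(\gamma)$. Adding lag zero and the lags beyond $N$ gives (6). $\square$

**Proof of Corollary 2.1.** For the first bound, take all $S_j$ empty in (4). For the second, take $S_0=\{1,\dots,M\}$ with $M=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$, and the other sets empty. This satisfies (3) for large $n$, and makes the right side of (6) $O(T_n\sqrt M+M^{-\alpha})$.

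Under (1), $|\gamma(k)|\le\sum_l\delta_2(l)\delta_2(l+k)$. Hence $\sum_{k\ge m}|\gamma(k)|\le\Theta_2(0)\Theta_2(m)=O(m^{-\alpha})$. $\square$

### 4.3 Optimality

Define $\Phi(x)=(x^{\otimes d}/\sqrt{d!})_{d\ge0}$, an element of the Hilbert sum of tensor powers. Then $\langle\Phi(x),\Phi(x')\rangle=e^{\langle x,x'\rangle}$.

**Lemma 4.4.** *Let $\mathcal C$ be solid, let $0<m\le\sqrt n/\log n$, and put*

$$\mathcal P=\{x\in[0,\infty)^N:\ |x|_1=m,\ x/\sqrt{2n}\in\mathcal C\}.$$

*Suppose that independent draws $x,x'$ from some finitely supported law on $\mathcal P$ satisfy $Ee^{\langle x,x'\rangle}\le2$. Then $r_n(\mathcal C)\ge m/(10\sqrt n)$, provided $n$ exceeds an absolute constant.*

**Proof.** Let $\theta=x/\sqrt{2n}$ and $\theta'=x'/\sqrt{2n}$, with covariance matrices $I+A$ and $I+A'$. Gaussian integration shows that the product of the two likelihood ratios with respect to $P_0$ has $P_0$-mean

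$$\det(I-AA')^{-1/2}=\exp\Big\{\sum_{i\ge1}\frac{\operatorname{tr}[(AA')^i]}{2i}\Big\}.$$

Extend $\theta$ and $\theta'$ evenly to $\mathbb Z$, with value zero at the origin. Put $\psi=\theta*\theta'$, $\omega_h=n\psi(h)$ and $y=|\psi|_1=2m^2/n$. Then $\omega_0=\langle x,x'\rangle$.

All entries are nonnegative, so $\operatorname{tr}[(AA')^i]\le n\psi^{*i}(0)$. The latter equals $\omega_0$ for $i=1$, and is at most $y^{i-1}\max_h\omega_h$ in general. Hence the displayed mean is at most $\exp\{(\omega_0+y\max_h\omega_h)/2\}$.

Shifts are isometries. Applying the Cauchy–Schwarz inequality to the means of $\Phi(\sqrt n\theta)$ and of its shifted version gives $Ee^{\omega_h}\le Ee^{\omega_0}\le2$. Only $|h|\le n$ matters. By the Cauchy–Schwarz and Jensen inequalities, the mixture $\bar P$ of the $P_\theta$ satisfies

$$1+\chi^2(\bar P,P_0)\le\sqrt2\,(4n+2)^{y/2}\le2.$$

Therefore the two error probabilities of any test of $P_0$ against $\bar P$ sum to at least $1/2$. The corresponding values of $f(0)$ differ by $m/(\pi\sqrt{2n})>m/(5\sqrt n)$. An estimator with accuracy $m/(10\sqrt n)$ and confidence $4/5$ would yield a test with error sum at most $2/5$, which is impossible. $\square$

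**Proof of Theorem 2.2.** For the upper bound, use the level with $q\le2^j<2q$. Since $q^2\le qs\le n^{1-\varepsilon}$, this level exists and (3) holds for large $n$. Thus $R(\gamma)\le T_n\sqrt{2qs}$, and (6) gives the claim.

For the lower bound, put $\ell=\lfloor s/q\rfloor$ and $G=\lfloor N/(q\ell)\rfloor\ge n/(5s)$. Arrange $qG$ disjoint intervals of $\ell$ lags into $q$ groups of $G$ intervals. Choose one interval from each group, uniformly and independently. Let $x$ equal $a$ on the chosen intervals and zero elsewhere, where $a^2\ell=(\varepsilon/2)\log n$. Then, for large $n$,

$$Ee^{\langle x,x'\rangle}\le(1+n^{\varepsilon/2}/G)^q\le\exp(5n^{-\varepsilon/2})\le2.$$

The mass $m=aq\ell$ lies between $\frac12\sqrt{\varepsilon qs\log n}$ and $\sqrt n/\log n$. Apply Lemma 4.4. $\square$

**Proof of Theorem 2.3.** Consider one class first. If $r_n(\mathcal C)=0$, then Lemma 4.4, applied to a point mass with small $m$, shows that $\mathcal C=\{0\}$, and there is nothing to prove.

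Otherwise put $m=20\sqrt n\,r_n(\mathcal C)$, and define $\mathcal P$ as in Lemma 4.4. Vectors with $\sqrt{2n}|\theta|_1<m$ satisfy the required bound with all $S_j$ empty. We may thus assume that $\mathcal P$ is nonempty.

*Step 1: a small family of directions.* Let $M$ be the point of least norm in the closed convex hull of $\Phi(\mathcal P)$. Its coordinates are nonnegative, and its component of degree zero is 1. Lemma 4.4 forces $\|M\|^2\ge2$. Minimality gives $\langle M,\Phi(x)\rangle\ge\|M\|^2$ on $\mathcal P$. So, with $(c_d)_{d\ge0}=M/\|M\|$,

$$\sum_{d\ge1}\frac{\langle c_d,x^{\otimes d}\rangle}{\sqrt{d!}}\ge\|M\|-\frac1{\|M\|}\ge\frac1{\sqrt2}\qquad(x\in\mathcal P).$$

Hence each $x\in\mathcal P$ has some $d\ge1$ with

$$\langle c_d,x^{\otimes d}\rangle\ge2^{-d}\sqrt{d!/2}\ge(\sqrt d/5)^d. \tag{17}$$

We now fix tensor indices one at a time, a device akin to the conditioning of Barak, Kelner and Steurer (2014). For a word $\mathbf k$ of at most $d$ indices, let $\nu(\mathbf k)$ be the Euclidean norm of the slice $c_d(\mathbf k,\cdot)$. Let $U_d$ consist of the nonnegative unit vectors $(\nu(\mathbf k,k)/\nu(\mathbf k))_{k\le N}$, for words of length less than $d$ with $\nu(\mathbf k)>0$. Then $|U_d|\le N^d$.

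Put $\lambda=\max_{u\in U_d}\langle u,x\rangle$. Since $x\ge0$, downward induction on the length $i$ of $\mathbf k$ gives

$$\langle c_d(\mathbf k,\cdot),x^{\otimes(d-i)}\rangle\le\nu(\mathbf k)\lambda^{d-i}.$$

Taking the empty word and using (17), we obtain $\lambda\ge\sqrt d/5$.

Let $\mathcal V$ be the closed convex hull of $\{0\}\cup\bigcup_dd^{-1/2}U_d$, a compact subset of the unit ball. We have shown that $\max_{v\in\mathcal V}\langle v,x\rangle\ge1/5$ on $\mathcal P$. For a standard normal vector $Z$,

$$P\Big\{\sup_{v\in\mathcal V}\langle Z,v\rangle>t\Big\}\le\sum_{d\ge1}N^de^{-dt^2/2},$$

and hence $E\sup_{v\in\mathcal V}\langle Z,v\rangle\le C\sqrt{\log n}$.

*Step 2: covering the mass.* Take $\theta\in\mathcal C$, put $x_k=\sqrt{2n}|\theta_k|$, and suppose $|x|_1\ge m$. By solidity, the compact convex set $\{z:0\le z\le x,\ |z|_1=m\}$ lies in $\mathcal P$. The minimax theorem supplies one $v\in\mathcal V$ with $\langle v,z\rangle\ge1/5$ throughout this set. Consequently,

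$$\sum_{k:\ v_k<1/(5m)}x_k<m. \tag{18}$$

Otherwise some such $z$ would be supported on these coordinates, and would have $\langle v,z\rangle<1/5$.

*Step 3: the catalogue.* The majorizing measure theorem (Talagrand, 2014, Chapter 2) gives sets $\mathcal V_i\subset\mathcal V$ with $|\mathcal V_i|\le2^{2^i}$ and

$$\sup_{v\in\mathcal V}\sum_{i\ge0}2^{i/2}\operatorname{dist}(v,\mathcal V_i)\le C\,E\sup_{v\in\mathcal V}\langle Z,v\rangle.$$

Put $\mathcal N_j=\mathcal V_{j+\lfloor\log_2\log_2n\rfloor}$ for $j\ge0$, and $\mathcal N_{-1}=\{0\}$. Then $|\mathcal N_j|\le n^{2^j}$, and $\sum_{j\ge0}2^{j/2}\operatorname{dist}(v,\mathcal N_j)\le C$ on $\mathcal V$.

Let $a=5m(J+2)$, so that $a\le C\sqrt n/\log^4n$. Place in $\mathcal S_j$ every set $\{k:|v'_k-v''_k|\ge1/a\}$, with $v'\in\mathcal N_j$ and $v''\in\mathcal N_{j-1}$, that obeys the size bound in (3). There are at most $n^{2\cdot2^j}$ such sets.

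For the vector $v$ of Step 2, let $v^j$ be a nearest point of $\mathcal N_j$, and put

$$S_j=\{k:|v_k^j-v_k^{j-1}|\ge1/a\},\qquad S_*=\{k:|v_k-v_k^J|\ge1/a\}.$$

Then

$$\sum_{j=0}^J\sqrt{2^j|S_j|}\le a\sum_{j=0}^J2^{j/2}|v^j-v^{j-1}|_2\le Ca,\qquad |S_*|\le Ca^22^{-J}\le Ca.$$

The first inequality also shows that $|S_j|\le s_j$ for large $n$, so $S_j\in\mathcal S_j$.

A lag outside $S_*\cup\bigcup_jS_j$ has $v_k<(J+2)/a=1/(5m)$. In (4), charge $T_n$ for each lag of $S_*$, and bound the other uncovered lags by (18). This gives

$$R(\theta)\le CaT_n+m/\sqrt{2n}\le C(1+\kappa)(\log n)^{3/2}r_n(\mathcal C).$$

Finally, merge the families of all the classes with the standard catalogue. Level $j$ then has at most $n^{1+2\cdot2^j}+n^{3\cdot2^j}\le n^{4\cdot2^j}$ members, and enlarging a catalogue cannot increase $R$. The last assertion of the theorem follows from (6). $\square$
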